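# Continuous limit of diffusion operators on directed graphs with two edges per node

Claude

*Autonomous unpublished manuscript*

**Keywords:** Directed graph; Asymmetric kernel; Spectral convergence; Sparse graph; Nyström extension

## Abstract

In this paper, we show that the continuous limit of the diffusion operators of an asymmetric kernel survives when almost all edges are discarded. We sample $n$ points from a $d$-dimensional manifold and use a kernel of width $\sqrt\epsilon$. Each point keeps a fixed number $m\ge2$ of unweighted outgoing edges, drawn from its row of the transition matrix. We prove that the resolvent, eigenvalues and eigenvectors of this graph converge to those of the limiting advection–diffusion operator, with error bounds in the maximum norm. For $2\le m\le d$, outside polylogarithmic margins of the bandwidth range, convergence holds if and only if $n^{m-1}\epsilon^{md/2}\to\infty$. For $d\ge3$ and $m\ge1+d/3$, semisimple eigenvalues and extended eigenvectors converge at the rate $n^{-2/(d+3)}$, up to logarithms.

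## 1. Introduction

Many methods of data analysis describe a data set by a graph and take the eigenvectors of a Markov matrix as coordinates. For symmetric similarities, they are justified by the convergence of graph Laplacians to differential operators on the underlying manifold [1]. Hyperlink and citation graphs differ from that setting in two ways: their edges are directed, and each node has few of them.

Perrault-Joncas and Meilă [2] modelled direction by a vector field and computed the limits of the resulting diffusion operators. Mousazadeh and Cohen [3] symmetrized the kernel by composing it with its transpose, so that a new point can be embedded from its outgoing affinities alone. Their main result [3, Theorem 3] identifies the generators of the asymmetric and the symmetrized diffusion. It concerns integral operators applied to one test function, and does not treat finite samples or eigenvectors. Finite samples were considered by Hashimoto et al. [4] for random walks and by Yuan et al. [5] for PageRank. Recently, Debaussart-Joniec et al. [6] proved uniform convergence on test functions for Finsler kernels. These three results require the degrees to grow faster than $n^{2/(d+2)}$.

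More is known for undirected graphs. García Trillos et al. [7] and Divol [8] obtained the spectral rate $n^{-2/(d+4)}$, using degrees of order $n^{4/(d+4)}$. Armstrong and Venkatraman [9] reached bounded average degree for homogeneous Poisson points in a Euclidean domain, where the limit contains an implicit homogenized constant. Broutin et al. [10] studied the connectivity of graphs in which each point selects a few nearby points. Bordenave et al. [11] showed that a very sparse non-symmetric sample of a low rank matrix retains its large eigenvalues. In our problem the effective rank diverges, and the relevant eigenvalues are only $O(\epsilon)$ apart.

In this paper, we strengthen both limits of [3, Theorem 3] to spectral convergence on a finite directed graph with two edges per node. We give explicit rates and, for $2\le m\le d$, the exact bandwidth threshold. To our knowledge, spectral convergence for these operators at bounded out-degree has not been proved before.

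Section 2 presents the model, the main theorem and its use for embedding and extension. Section 3 works out the rates, and Section 4 concludes. The main proofs are in the appendices.

## 2. Problem formulation, continuous limit and extension

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected manifold of dimension $d\ge1$. Let $x_1,\dots,x_n$ be independent samples from $\mu=p\,dx$, where $p=e^{-U}$ is smooth, and let $\mu_n$ be their empirical measure. As in [2,3], the kernel is

$$k_\epsilon(x,y)=\epsilon^{-d/2}h\Big(\frac{|x-y|^2}{\epsilon}\Big)\Big(1+\tfrac12\mathbf r(x,y)\cdot(y-x)\Big)\ge0,$$

with $\mathbf r$ smooth and symmetric. The profile $h\ge0$ is smooth, $h(0)>0$, and $h$ and all its derivatives decay exponentially. We normalize $\int_{\mathbb R^d} h(|\xi|^2)d\xi=1$ and $\int_{\mathbb R^d}\xi_1^2h(|\xi|^2)d\xi=2$.

### 2.1. Diffusion operators and the sparse graph

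Fix $\alpha,\beta\in[0,1]$. For a probability measure $\nu$, put

$$p_k^\nu(x)=\int k_\epsilon(x,y)\,d\nu(y),\qquad s^\nu(x,y)=\int\frac{k_\epsilon(x,u)k_\epsilon(y,u)}{p_k^\nu(u)^\beta}\,d\nu(u),\qquad p_s^\nu(x)=\int s^\nu(x,y)\,d\nu(y).$$

Define $T_\nu f(x)=\int t^\nu(x,y)f(y)\,d\nu(y)$, normalized by $T_\nu1=1$, in either of two cases. Each case has a time step $\tau$ and a limit operator $\mathcal L$.

| Case | $t^\nu(x,y)$ proportional to | $\tau$ | $\mathcal L$ |
|---|---|---|---|
| $aa$ | $k_\epsilon(x,y)\,p_k^\nu(y)^{-\alpha}$ | $\epsilon$ | $\Delta-2(1-\alpha)\nabla U\cdot\nabla+\mathbf r\cdot\nabla$ |
| $ss$ | $s^\nu(x,y)\,p_s^\nu(y)^{-\alpha}$ | $2\epsilon$ | $\Delta-\big(3-\beta-2\alpha(2-\beta)\big)\nabla U\cdot\nabla$ |

Here $\Delta=\operatorname{div}\nabla$ and $\mathbf r=\mathbf r(x,x)$. For $\beta=1$ these are the two limits of [3, Theorem 3]. The matrix $KK^T$ in Algorithm 1 of [3] corresponds to $\beta=0$, for which the density disappears at $\alpha=3/4$. Normalizations of the intermediate point also appear in landmark methods [12].

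We treat both cases together. Write $T=T_\mu$, $L_\epsilon=(T-I)/\tau$ and $P=T_{\mu_n}$. Thus $Pv(x)=\sum_jP(x,j)v_j$ turns a vector into a function on $\mathcal M$, and $P_{ij}=P(x_i,j)$ is the transition matrix. Functions are restricted to the sample whenever a vector is required.

Given the sample, each node $i$ draws $\sigma(i,1),\dots,\sigma(i,m)$ from row $i$ of $P$, all draws being independent. The sparse graph has transition matrix and generator

$$Q_{ij}=\frac1m\#\{a:\sigma(i,a)=j\},\qquad L_n=\frac{Q-I}{\tau}.$$

The number $m$ is fixed. We also allow $m=\infty$, meaning $Q=P$. We put $W=Q-P$.

### 2.2. Continuous limit of the sparse operator

Let $N=n\epsilon^{d/2}$. We assume throughout that $n$ is large and

$$\epsilon+N^{-1}\le(\log n)^{-A},\tag{1}$$

where $A=A(d,m)$ is a sufficiently large constant. The errors are expressed through

$$\kappa=\begin{cases}1,&d\ge2,\\ \epsilon^{-1/4},&d=1,\end{cases}\qquad\zeta=\frac{\kappa}{N\sqrt\epsilon},\qquad\delta=\epsilon+\frac1{\sqrt{n\epsilon}}+\zeta .$$

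Constants $c,C$ do not depend on $n$ or $\epsilon$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C(\log n)^{C'}Y$ with $C'=C'(d,m)$ independent of $A$.

The maximum norm and its operator norm are denoted by $\|\cdot\|$. We call $\epsilon^{i/2}\nabla^ig$ the *scaled derivatives* of $g$, and set

$$[g]=\sum_{i=1}^{d+2}\epsilon^{i/2}\|\nabla^ig\|,\qquad\|g\|_\epsilon=\|g\|+[g].$$

Fix a smooth cutoff $0\le\vartheta\le1$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. In the lemmas, $h(u)$ is replaced by $h(u)\vartheta(u/\log^2n)$; Appendix E removes this truncation. The transition kernels then vanish beyond the geodesic distance $\rho=4\sqrt\epsilon\log n$. We put $\ell=\lceil\log^3n\rceil$ and

$$\operatorname{osc}v=\max\{|v_i-v_j|:\operatorname{dist}(x_i,x_j)\le2\rho\}.$$

For finite $m$, the entries of $L_nf$ typically fluctuate on the scale $\epsilon^{-1/2}$, so the limit cannot come from pointwise consistency. We use four lemmas instead. The first two concern the full operators.

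**Lemma 1.** *For each fixed $i\ge0$ and all $1\le j\le2/\epsilon$,*

$$\|(L_\epsilon-\mathcal L)f\|_{C^i}\le C\epsilon\|f\|_{C^{i+4}},\tag{2}$$

$$[T^jf]\le Cj^{-1/2}\|f\|,\qquad\|T^jf\|\le C(j\epsilon)^{-d/2}\|f\|_{L^1}.\tag{3}$$

**Proof.** See Appendix A.

**Lemma 2.** *With probability $1-O(1/n)$, for all $x,i,j,v,g$,*

$$P(x,j)\le\frac CN,\qquad P_{ii}\ge\frac cN,\qquad[Pv]\lesssim\operatorname{osc}v,\qquad\|(P-T)g\|_\epsilon\lesssim N^{-1/2}[g].$$

**Proof.** See Appendix B.

The next lemma uses no geometry. Its second part produces the threshold.

**Lemma 3.** *Let $P$ be any stochastic $n\times n$ matrix with entries at most $\theta$, and draw $Q$ from it with $2\le m<\infty$.*

*(a) Let $w,v$ be real vectors with $\sum|w_i|\le1$, $\|w\|\le\theta$, and $|v_j-(Pv)_i|\le1$ whenever $P_{ij}>0$. For integers $k\ge0$ and $q\ge1$, the variable $Y=w^TQ^kWv$ satisfies*

$$|\mathbb EY|\le(k+1)^2\theta,\qquad\mathbb EY^{2q}\le\big(4eq(k+1)^2\theta\big)^q.$$

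*(b) There are $c,C>0$, depending only on $m$, such that if $k\ge1$ and $Ck^C\theta\le1$, the Frobenius norm satisfies*

$$\mathbb E\|W^k\|_F^2\le Cn\,(e^{-ck}+\theta^m).$$

**Proof.** See Appendix C.

We now absorb the noise of the edges into a change of variables. For complex $z$, let

$$J=\sum_{k\ge0}z^{-k}W^k,\qquad E=PJ-T.$$

If the series converges, then $(z-W)J=zI$, and hence

$$(z-Q)Jg=(z-T-E)g\quad\text{on the sample.}\tag{4}$$

Although $W$ has norm of order one, $E$ is small.

**Lemma 4.** *Let $m\ge2$. There is an integer $b=b(d)\ge d+6$ such that, with probability at least $1-C(nN^{-m}+n^{-1})$, the following holds uniformly for $z=1+O(\epsilon)$. The series $J$ converges, and*

$$\|J\|\lesssim1,\qquad\|Jg-g\|\lesssim[g],\qquad\|Eg\|_\epsilon\lesssim N^{-1/2}[g],\tag{5}$$

$$\|T^jE\phi\|\lesssim\sqrt\epsilon\,\big(N^{-1/2}(j+1)^{-d/4}+N^{-1}\big)\|\phi\|_{C^b},\qquad0\le j\le2/\epsilon.\tag{6}$$

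*The last bound in (5) is local: to bound $Eg$ and its scaled derivatives at $x$, one may compute $[g]$ on $B(x,2\ell\rho)$ only, at the cost of adding $n^{-5}$ times the global seminorm.*

**Proof.** See Appendix D.

We can now state the main result.

**Theorem 5.** *Assume (1), in either case $aa$ or $ss$.*

*(I) Let $2\le m\le\infty$ and $\zeta\le(\log n)^{-A}$. Fix a compact subset $\Omega$ of the resolvent set of $\mathcal L$. Fix also an eigenvalue $\lambda_0$ of $\mathcal L$, with generalized eigenspace $V$ and largest Jordan block of size $j_0$, and a closed disc centred at $\lambda_0$ containing no other eigenvalue. With probability at least $1-C(nN^{-m}+n^{-1})$, the following hold.*

1. *For all $\lambda\in\Omega$, we have $\|(\lambda-L_n)^{-1}\|\lesssim1$. For all $\|f\|_{C^b}\le1$, the vector $v=(\lambda-L_n)^{-1}f$ and the function $\phi=(\lambda-\mathcal L)^{-1}f$ satisfy*

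$$\max_i|v_i-\phi(x_i)|\lesssim\sqrt\epsilon+\delta,\qquad\|Pv-\phi\|\lesssim\delta,\qquad\|\nabla(Pv-\phi)\|\lesssim\delta+N^{-1/2}.\tag{7}$$

2. *The disc contains exactly $\dim V$ eigenvalues of $L_n$, counted with algebraic multiplicity. Each is within $\tilde O(\delta^{1/j_0})$ of $\lambda_0$.*

3. *There is a linear isomorphism $\phi\mapsto v$ from $V$ onto the spectral subspace of these eigenvalues such that (7) holds whenever $\|\phi\|\le1$.*

*(II) Let $1\le m<\infty$, and suppose $nN^{-m}\not\to0$. Along a subsequence, with probability bounded away from zero, $0$ is a multiple eigenvalue of $L_n$. It is a simple eigenvalue of $\mathcal L$.*

**Proof.** See Appendix E.

Since $n/N\to\infty$, part (II) shows that one edge per node never suffices.

**Corollary 6.** *Assume (1) and $2\le m\le d$. The eigenvalues of $L_n$ converge in probability to those of $\mathcal L$, locally and with multiplicity, if and only if $n^{m-1}\epsilon^{md/2}\to\infty$. For $m=2$ the condition is $n\epsilon^d\to\infty$.*

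**Proof.** The condition says $nN^{-m}\to0$, so it is necessary by (II). If it holds, then $\sqrt\epsilon\ge N^{-(m-1)/d}$ for large $n$. Hence $\zeta\le N^{-1/d}\le n^{-1/(md)}$, and (I) applies. □

### 2.3. Recovering the geometry and the vector field

Assume the hypotheses of (I) and $nN^{-m}\to0$, and take $\alpha=\beta=1$. The $ss$ graph then recovers the eigenpairs of $\Delta$. Let $(\hat\lambda,v)$ be one of its eigenpairs in part 2, with $\|v\|=1$, and let $\phi$ be the corresponding eigenfunction.

Let $Q$ belong to the $aa$ graph, and put $\eta=\sqrt\epsilon+\delta$ and $j=\lceil\sqrt\eta/\epsilon\rceil$. Then

$$\Big\|\frac{Q^jv-v}{j\epsilon}-\hat\lambda v-\mathbf r\cdot\nabla\phi\Big\|\lesssim\sqrt\eta.\tag{8}$$

To see this, let $\psi$ be smooth and $\mathcal L=\Delta+\mathbf r\cdot\nabla$. By (7), $u=(1-L_n)^{-1}(1-\mathcal L)\psi$ satisfies $\|u-\psi\|+\|L_nu-\mathcal L\psi\|\lesssim\eta$. Telescoping $Q^iu-u$ gives

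$$Q^i\psi-\psi=\epsilon\sum_{l<i}Q^l\mathcal L\psi+\tilde O(\eta),\qquad i\le j.$$

The choice $\psi=\mathcal L\phi$ gives $Q^i\mathcal L\phi=\mathcal L\phi+\tilde O(\sqrt\eta)$. The choice $\psi=\phi$ then gives (8).

### 2.4. Extension to new points

The function $Pv$ is the Nyström extension of $v$, apart from an eigenvalue factor $1+O(\epsilon)$. As in [3], evaluating it at a new point $x$ requires only the new affinities $k_\epsilon(x,x_j)$.

By (7), the extension converges in $C^1$ on the whole manifold. Embeddings of a closed manifold form an open set in $C^1$. So if finitely many eigenfunctions embed $\mathcal M$, the extensions of the corresponding vectors also embed $\mathcal M$, with probability tending to one.

## 3. Examples of rates

The following choices satisfy the hypotheses of (I) and $nN^{-m}\to0$.

| Dimension | Edges per node | $\epsilon$ | $\delta$, up to logarithms |
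|---|---|---|---|
| $d\le2$ | $2$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $d\ge3$ | $2$ | $n^{-1/d}\log n$ | $n^{-1/d}$ |
| $d\ge3$ | $m\ge1+d/3$ | $n^{-2/(d+3)}\log n$ | $n^{-2/(d+3)}$ |

The last rate is faster than the rate $n^{-2/(d+4)}$ proved in [7,8] for undirected graphs of growing degree, although those works need less smoothness. It does not conflict with the lower bound of [7], which includes gradient errors and concerns $C^2$ densities.

For $m=2$ and $d\ge2$, we have $\delta\asymp\epsilon+(n\epsilon)^{-1/2}$ throughout the convergent range. The second term is unavoidable up to logarithms.

**Proposition 7.** *In case $aa$, assume the hypotheses of (I) with $m<\infty$, and let $\lambda_0\ne0$ be simple. Put $\eta=(n\epsilon)^{-1/2}(\log n)^{-2}$. There is a field $\mathbf r'$ such that replacing $\mathbf r$ by $\mathbf r+\eta\mathbf r'$ moves $\lambda_0$ by at least $c\eta$, while the joint law of the points and the graph changes by $o(1)$ in total variation.*

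**Proof.** Let $\phi$ and $\phi^*$ be eigenfunctions of $\mathcal L$ and its transpose, with $\int\phi\phi^*=1$. The eigenvalue moves by $\eta\int\phi^*\,\mathbf r'\cdot\nabla\phi+O(\eta^2)$. If this integral vanished for all $\mathbf r'$, then $\nabla\phi=0$ on the open set $\{\phi^*\ne0\}$. There we would have $\lambda_0\phi=\mathcal L\phi=0$, contradicting $\int\phi\phi^*=1$.

Choose $\mathbf r'$ with nonzero integral and supported near the diagonal, so that the kernel stays nonnegative. Truncation changes each law by $o(1)$ (Appendix E). After truncation, the perturbation multiplies each $P_{ij}$ by $1+O(\eta\rho)$. The relative entropy of the two laws is therefore $O(nm\eta^2\rho^2)=o(1)$. □

## 4. Conclusion

We have shown that both continuous limits of [3] hold spectrally on a directed graph with two unweighted edges per node. Such graphs suffice to recover the embedding and the tangential vector field, and the embedding extends to new points. For $2\le m\le d$, the only obstruction under (1) is the appearance of nodes whose edges are all loops. For $m>d$, we have not determined whether the additional condition on $\zeta$ can be removed.

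## Appendix A. Proof of Lemma 1

Let $\mathcal K_+f(x)=\int k_\epsilon(x,y)f(y)\,dy$, and let $\mathcal K_-$ be its transpose. Substitute $y=\exp_x(\sqrt\epsilon\xi)$. The integrand is smooth in $(x,\sqrt\epsilon)$, its derivatives decay rapidly in $\xi$, and it is invariant under $(\sqrt\epsilon,\xi)\mapsto(-\sqrt\epsilon,-\xi)$. Truncation changes the moments of $h$ by $o(\epsilon^2)$, since $\epsilon\ge n^{-2}$.

Taylor's formula in $\sqrt\epsilon$, as in [1–3], shows that $\mathcal K_\pm$ is bounded on $C^i$, that $\|\mathcal K_\pm f-f\|_{C^i}\le C\epsilon\|f\|_{C^{i+2}}$, and that

$$\|\mathcal K_\pm f-f-\epsilon(\Delta f\pm\mathbf r\cdot\nabla f+\omega_\pm f)\|_{C^i}\le C\epsilon^2\|f\|_{C^{i+4}}$$

for smooth functions $\omega_\pm$.

Call $Hf=\mathcal K_\pm(wf)/\mathcal K_\pm w$ *elementary* if $w=w_0+O(\epsilon)$ in every $C^i$, with $w_0>0$ smooth. Then, with the same remainder,

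$$H=I+\epsilon(\Delta+2\nabla\log w_0\cdot\nabla\pm\mathbf r\cdot\nabla)+O(\epsilon^2).$$

In case $aa$, $T$ is elementary with $w_0=p^{1-\alpha}$. In case $ss$, $T=H_+H_-$ with weights

$$w_-=p\,(p_s^\mu)^{-\alpha},\qquad w_+=p\,(p_k^\mu)^{-\beta}\mathcal K_-w_-.$$

Their limits are $p^{1-\alpha(2-\beta)}$ and $p^{(1-\alpha)(2-\beta)}$. Composing the expansions proves (2).

For (3) we use a discrete form of the Bakry–Émery interpolation argument [13]. First note that $h'(u)^2\le Ce^{-cu}h(u)$. Indeed, if $0\le h\le B$ and $|h''|\le B$ on $[u-1,u+1]$, Taylor's formula with step $\sqrt{h(u)/B}$ gives $|h'(u)|\le\frac32\sqrt{Bh(u)}$. Near $u=0$, use a smooth nonnegative extension of $h$.

Let $H$ be elementary, $f$ real, and $\mathcal V=H(f^2)-(Hf)^2$. We claim

$$\epsilon|\nabla Hf|^2\le C_0\mathcal V,\qquad|\nabla Hf|^2\le(1+C_0\epsilon)H|\nabla f|^2+C_0\mathcal V.\tag{9}$$

Differentiating at fixed $y$ expresses $\nabla Hf$ as the covariance of $f$ with the logarithmic derivative of the kernel. The latter has second moment at most $C/\epsilon$, by the bound on $h'$. This proves the first inequality.

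For the second, differentiate with $\xi$ parallel transported. The density of $\xi$ is proportional to $h(|\xi|^2+\epsilon b_1)e^{\sqrt\epsilon b_2}$, where $b_1,b_2$ and their $x$-derivatives are $O(1+|\xi|^4)$. Its logarithmic derivative has second moment $O(\epsilon)$. The derivative of $\exp_x(\sqrt\epsilon\xi)$ in a unit direction is a Jacobi field with zero initial derivative, so its length is at most $1+C\epsilon|\xi|^2$. Cauchy–Schwarz gives

$$|\nabla Hf|\le(1+C\epsilon)(H|\nabla f|^2)^{1/2}+C\sqrt{\epsilon\mathcal V}.$$

Squaring with $(a+a')^2\le(1+\epsilon)a^2+(1+\epsilon^{-1})a'^2$ proves (9).

Set $c_j=j\epsilon(1+C_0\epsilon)^{-j}$. Then $c_j\le1/C_0$ and $c_{j+1}\le c_j/(1+C_0\epsilon)+\epsilon$. By (9),

$$c_{j+1}|\nabla Hf|^2+(1+C_0)(Hf)^2\le H\big(c_j|\nabla f|^2+(1+C_0)f^2\big).$$

Iterating over the elementary factors of $T^j$ gives $\|\nabla T^jf\|\le C(j\epsilon)^{-1/2}\|f\|$. Differentiating the kernel, after subtracting a constant if needed, gives $[Tg]\le C\min(\|g\|,\sqrt\epsilon\|\nabla g\|)$. Together these prove the first bound in (3).

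Finally, $\|H\|_{L^1\to L^1}\le\|w\,\mathcal K_\mp(1/\mathcal K_\pm w)\|\le1+C\epsilon$. Let $a_j=\|T^j\|_{L^1\to L^\infty}$. Comparing $T^{2j}f$ with its average on a ball of radius $r$ gives

$$a_{2j}\le Cr^{-d}+Cr(j\epsilon)^{-1/2}a_j.$$

With $r=c\sqrt{j\epsilon}$ and $c$ small, this reads $a_{2j}\le C(j\epsilon)^{-d/2}+2^{-d}a_j$. Since $a_1\le C\epsilon^{-d/2}$ and $a_j$ is nonincreasing, dyadic induction finishes the proof. □

## Appendix B. Proof of Lemma 2

Take a maximal $\sqrt\epsilon$-separated set $\{y_a\}$. Let $\xi_a$ be normal coordinates at $y_a$ divided by $\sqrt\epsilon$, and put

$$e_{a,\omega}=\vartheta(|\xi_a|)e^{i\omega\cdot\xi_a},\qquad\omega\in\mathbb Z^d.$$

Call a function *local* if it is supported in a ball of radius $\tilde O(\sqrt\epsilon)$. Use a partition of unity subordinate to the balls $|\xi_a|<2$ and expand each piece in a Fourier series. This writes every local $\psi$ as

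$$\psi=\sum c_{a,\omega}e_{a,\omega},\qquad\sum(1+|\omega|)|c_{a,\omega}|\lesssim\|\psi\|_\epsilon,\tag{10}$$

because $|c_{a,\omega}|\le C(1+|\omega|)^{-d-2}\|\psi\|_\epsilon$ and only $\tilde O(1)$ indices $a$ occur.

Let $\nu_n=\mu_n-\mu$. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$,

$$\Big|\int e_{a,\omega}\,d\nu_n\Big|\le C\epsilon^{d/2}N^{-1/2}(1+|\omega|)\log n\quad\text{for all }a,\omega.$$

On this event, balls of radius $\sqrt\epsilon$ contain $O(N)$ points, and

$$\Big|\int\psi\,d\nu_n\Big|\lesssim\epsilon^{d/2}N^{-1/2}\|\psi\|_\epsilon\quad\text{for all local }\psi.\tag{11}$$

Put $\mu^\gamma=\mu+\gamma\nu_n$ for $0\le\gamma\le1$. Call a family $\Phi_\gamma$ of functions of several points *tame* if each scaled derivative of $\partial_\gamma^i\Phi_\gamma$ of fixed order is $\tilde O(N^{-i/2})$, for $i=0,1,2$. The function $\epsilon^{d/2}k_\epsilon$ is tame. Products of tame families are tame, and so are real powers of tame families bounded away from zero. Integrating against $\epsilon^{-d/2}\mu^\gamma$, in a variable in which the family is local, also preserves tameness. This follows from (11) and

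$$\partial_\gamma^i\int\Phi_\gamma\,d\mu^\gamma=\int\partial_\gamma^i\Phi_\gamma\,d\mu^\gamma+i\int\partial_\gamma^{i-1}\Phi_\gamma\,d\nu_n.$$

The kernel $\epsilon^{d/2}t^{\mu^\gamma}$ is built by finitely many such operations. Each successive denominator is of order one at $\gamma=0$ and changes by $\tilde O(N^{-1/2})=o(1)$. So this kernel is tame, and $\epsilon^{d/2}t^{\mu_n}=\epsilon^{d/2}t^\mu+o(1)$. Since $P(x,j)=t^{\mu_n}(x,x_j)/n$, the two entry bounds follow. Differentiating $Pv$ after subtracting a nearby value of $v$ gives $[Pv]\lesssim\operatorname{osc}v$.

Since $T_{\mu^\gamma}1=1$, we may likewise subtract a nearby value of $g$. Tameness and (11) then give

$$\|\partial_\gamma^iT_{\mu^\gamma}g\|_\epsilon\lesssim N^{-i/2}[g],\qquad i=1,2.$$

The case $i=1$ completes the proof. □

For later use, the case $i=2$ and Taylor's formula give

$$(P-T)g(x)=\int\Psi_g(x,y)\,d\nu_n(y)+\tilde O(N^{-1}[g]).\tag{12}$$

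Here $\Psi_g(x,y)$ is the derivative at $\gamma=0$ with $\nu_n$ replaced by the point mass at $y$. It is deterministic and vanishes for $\operatorname{dist}(x,y)>C\rho$. A point mass satisfies (11) with $\epsilon^{-d/2}$ in place of $N^{-1/2}$, so the same computation gives $|\Psi_g|\lesssim\epsilon^{-d/2}[g]$.

## Appendix C. Proof of Lemma 3

We call a pair $(i,a)$ a *slot*, and $a$ its *label*.

**Part (a).** We generate the graph together with walks on it, as in [14]. Run $2q$ walks of $k$ steps, one after another. A walk starts at $i$ with probability $|w_i|$; with the remaining probability it contributes a factor zero. At each step it chooses a uniform label, and the corresponding $\sigma(i,a)$ is drawn if not yet known. Then $\mathbb EY^{2q}$ is the expected product of the values of $Wv$ at the endpoints, multiplied by the signs of $w$ at the starting points. Each factor has modulus at most one.

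If some endpoint occurs only once among all positions, none of its slots has been drawn. Its factor is then conditionally centred and independent of the other factors. So it suffices to bound the probability that every endpoint occurs at least twice.

Call a draw, including that of a starting point, a *collision* if it hits a visited vertex. Walks without a collision visit distinct new vertices, so their vertex sets are disjoint. Each such set must be entered by a later walk, and the first entry is a collision. Hence the number of collisions is at least the number of walks without one. It is also at least the number of walks with one, so it is at least $q$.

There are at most $M=2q(k+1)$ draws, and each is a collision with conditional probability at most $M\theta$. Therefore

$$\mathbb EY^{2q}\le\binom Mq(M\theta)^q\le\big(4eq(k+1)^2\theta\big)^q.$$

For a single walk one collision is needed, which bounds $|\mathbb EY|$.

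**Part (b).** We count paths by their number of cycles, in the tradition of [15]. Write

$$W_{ij}=\frac1m\sum_a\big(\mathbf 1\{\sigma(i,a)=j\}-P_{ij}\big).$$

Then $\mathbb E\|W^k\|_F^2$ is $m^{-2k}$ times a sum over ordered pairs of labelled walks of length $k$ with a common start and a common end. Each term factors over slots, and vanishes if some slot is used exactly once.

Suppose a slot at $i$ is used with heads $j_1,\dots,j_r$, where $r\ge2$. Its factor has modulus at most

$$\sum_{j\in\{j_1,\dots,j_r\}}P_{ij}\prod_{l:\,j_l\ne j}2P_{ij_l}.\tag{13}$$

If all heads agree, this is the bound on a centred Bernoulli moment. Otherwise, condition on the value of the slot. The contribution of values outside the list is at most $\prod_lP_{ij_l}$, and is absorbed by the factors $2$.

Expanding (13) selects one head for each used slot. Form a multigraph $\Gamma$ with one *main* edge from each used slot to its selected head, and a separate *extra* edge for every step with a different head. Let $\Gamma$ have $v$ vertices and $v-1+\chi$ edges. Every vertex other than the common end has a main outgoing edge, and at most $k$ slots are used. Hence

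$$\#\text{extra edges}\le\chi,\qquad\#\text{edges}\le k+\chi,\qquad\sum_i(\operatorname{outdeg}i-1)_+\le\chi.\tag{14}$$

A *shape* is such a pair of walks, with its selections, up to renaming of the vertices. Read its $2k$ steps in order. The edges that discover new vertices form a spanning tree directed away from the start. Sum over vertex names along this tree, and bound the other $\chi$ entries of $P$ by $\theta$. This gives

$$\mathbb E\|W^k\|_F^2\le n\sum_{\chi\ge0}(2\theta)^\chi S_\chi,\qquad S_\chi=m^{-2k}\,\#\{\text{shapes with this }\chi\}.\tag{15}$$

Call a step *special* if it uses an extra edge or is the first traversal of a non-tree edge. There are at most $2\chi$ special steps. List their times, heads and types (main or extra); there are at most $(4k)^{4\chi}$ lists. The list and the $2k$ labels determine the shape, step by step. Indeed, any other step follows the main edge of its slot if that edge has been traversed, and otherwise discovers a new vertex. Thus $S_\chi\le(4k)^{4\chi}$. By the assumption on $k$, the terms $\chi>m$ contribute at most $Cn\theta^m$ to (15).

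Now let $\chi\le m$. Call a vertex *full* if it has $m$ main outgoing edges. Call a nonempty set of full vertices *closed* if all their main edges end in the set.

*Shapes with a closed set.* A closed set of size $r$ forces $\chi\ge(m-1)r+1$. So $r=1$, $\chi=m$, and $\Gamma$ is a tree with $m$ loops at one vertex. The two walks have common endpoints, so the tree is a single path, traversed by both. Its edges are traversed twice and are therefore main. None of them can leave the looped vertex, which is thus the end of the path. For a path of length $j$ there are at most $m^jm^{2(k-j)}$ shapes. These shapes contribute at most $\sum_jm^{-j}\le2$ to $S_m$.

*Shapes without a closed set.* By (14), at least $k-m$ steps repeat an edge. Within a walk, a repeat cannot directly follow the discovery of a vertex. So each maximal run of repeats begins at the start of the second walk or after the first traversal of a non-tree edge. Some run therefore has length at least $r_0=(k-m)/(m+1)$.

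Fix the list and take the labels independent and uniform, so that $m^{-2k}$ times a count of shapes is bounded by a probability. Condition on the labels before a given time, and consider the main edges traversed so far. For the shapes being counted, these edges have no closed set and, by (14), at most two full vertices. From any vertex, a non-full vertex can then be reached in at most two steps. So each block of three labels ends a run with probability at least $m^{-3}$.

Summing over starting times and lists, these shapes contribute at most

$$(4k)^{4m}\,2k\,(1-m^{-3})^{\lfloor r_0/3\rfloor}\le Ce^{-ck}$$

to $S_\chi$. Substitution in (15) proves (b). □

## Appendix D. Proof of Lemma 4

We work on the event of Lemma 2, and apply Lemma 3 conditionally on the sample with $\theta=C/N$. For $m=\infty$, all terms containing $W$ vanish. Put $Y_k=PQ^kW$.

**Short powers.** By Lemma 3(a), the variable $Y$ there has sub-Gaussian norm $O((k+1)N^{-1/2})$. Apply this to the real and imaginary parts of $w=e_{a,\omega}/(CN)$ and $v=e_{a',\omega'}/2$, allowing a deviation factor $(1+|\omega|)(1+|\omega'|)\log n$. A union bound and (10) give, with probability $1-O(1/n)$,

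$$\Big|\frac1N\sum_i\psi(x_i)(Q^kWg)_i\Big|\lesssim N^{-1/2}\|\psi\|_\epsilon\|g\|_\epsilon$$

for all $k\le\ell$ and all local $\psi,g$.

The scaled derivatives of $Y_kg$ at $x$ have this form, with $\psi$ a scaled $x$-derivative of $\epsilon^{d/2}t^{\mu_n}(x,\cdot)$. They are unchanged if $g$ is replaced by $g-g(x)$ times a cutoff equal to one on $B(x,(\ell+3)\rho)$. Hence, for all $g$,

$$\|Y_kg\|_\epsilon\le\eta[g],\qquad k\le\ell,\quad\eta\lesssim N^{-1/2}.\tag{16}$$

We use the identities

$$Q^k-W^k=\sum_{i<k}W^iPQ^{k-1-i}=\sum_{i<k}Q^iPW^{k-1-i}.\tag{17}$$

We have $PW=Y_0$, and for $k\ge1$ the first identity gives

$$PW^{k+1}=Y_k-PY_{k-1}-\sum_{i=1}^{k-1}PW^iY_{k-1-i}.\tag{18}$$

Let $a_k$ be the best constant in $\|PW^kg\|_\epsilon\le a_k[g]$. Then $a_{k+1}\le\tilde O(\eta)+\eta\sum_{i=1}^{k-1}a_i$. Since $\ell\eta\le1/2$, induction gives

$$\|PW^kg\|_\epsilon\lesssim N^{-1/2}[g],\qquad1\le k\le\ell.\tag{19}$$

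In particular, $\|PW^kP\|\le1/\ell$ for these $k$. The first identity in (17) now gives $\|PW^k\|\le3$, and the second gives $\|W^k\|\le1+3k$, for $k\le\ell$.

**Long powers.** Take $k_0=\lceil C\log n\rceil$ in Lemma 3(b), with $C$ large. By Markov's inequality, $\|W^{k_0}\|_F\le1/2$ outside an event of probability $C(nN^{-m}+n^{-1})$. Since $\|W\|\le2$, we then have

$$\|W^k\|\le\sqrt n\,2^{k_0}2^{-\lfloor k/k_0\rfloor}\quad\text{for all }k.$$

As $\epsilon k_0\to0$ and $\ell/k_0\ge c\log^2n$, it follows that $\sum_{k\ge\ell}|z|^{-k}\|W^k\|\le n^{-6}$. Thus $\|J\|\lesssim1$. Also $Jg-g=z^{-1}JWg$ and $\|Wg\|\lesssim[g]$. Finally,

$$Eg=(P-T)g+\sum_{k=1}^{\ell}z^{-k}PW^kg+\tilde O(n^{-6}[g])\tag{20}$$

in the norm $\|\cdot\|_\epsilon$. This proves (5). The explicit terms in (20) annihilate constants and have range at most $(\ell+1)\rho$, so the cutoff used above proves the local version.

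**Averaging.** Fix a real smooth $\phi$ with $[\phi]\le1$, and put $\Lambda_j=N^{-1/2}(j+1)^{-d/4}+N^{-1}$. By (16), (18), (19) and Lemma 2,

$$PW^{k+1}\phi=Y_k\phi-TY_{k-1}\phi+\tilde O(1/N).$$

In view of (20), the bound $\|T^jE\phi\|\lesssim\Lambda_j$ follows once we show

$$|T^j(P-T)\phi(x)|+|T^jY_k\phi(x)|\lesssim\Lambda_j\quad\text{for all }x\text{ and }k\le\ell.\tag{21}$$

First fix $j,k,x$. By (3), the probability measure $T^j(x,\cdot)$ gives mass $\tilde O((j+1)^{-d/2})$ to each ball of radius $\tilde O(\sqrt\epsilon)$.

For the first term use (12). The function $y\mapsto\int T^j(x,du)\Psi_\phi(u,y)$ has supremum $\tilde O(((j+1)\epsilon)^{-d/2})$ and $L^1(\mu)$ norm $\tilde O(1)$. Bernstein's inequality gives the required bound.

For the second term, condition on the sample. By Lemma 3(a), each $Y_k\phi(u)$ has mean $\tilde O(1/N)$ and sub-Gaussian norm $\tilde O(N^{-1/2})$. It depends only on slots within $(\ell+1)\rho$ of $u$. Partition $\mathcal M$ into the Voronoi cells of a maximal $(\ell+1)\rho$-separated set. Colour the cells with boundedly many colours, so that cells of one colour are more than $2(\ell+1)\rho$ apart.

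The integrals of $Y_k\phi$ against $T^j(x,\cdot)$ over cells $B$ of one colour are independent. Their sub-Gaussian norms are $\tilde O(N^{-1/2}T^j(x,B))$, and $\sum_BT^j(x,B)^2\lesssim(j+1)^{-d/2}$. The sub-Gaussian Hoeffding inequality gives the required bound.

In both estimates the failure probability can be made smaller than any fixed power of $1/n$. Take a union bound over $j$, $k$, an $n^{-3}$-net of points $x$, and the first $n$ orthonormal eigenfunctions $\phi_i$ of $\Delta$, suitably rescaled. The functions in (21) have Lipschitz constant $\tilde O(n)$, so the net suffices.

For $i>n$, use (5) and $\Lambda_j\ge1/n$ instead. For every $i$ we obtain

$$\|T^jE\phi_i\|\lesssim i\sqrt\epsilon\,\Lambda_j\|\phi_i\|_{C^{d+2}}.$$

Weyl's law and the Sobolev inequality give $\sum_ii\,|\langle\phi,\phi_i\rangle|\,\|\phi_i\|_{C^{d+2}}\le C\|\phi\|_{C^b}$ for $b=b(d)$ large. Summing proves (6). □

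## Appendix E. Proof of Theorem 5

For part (I), work on the events of Lemmas 2 and 4. Enlarge $\Omega$ to contain the boundary of the disc. For $\lambda\in\Omega$, put

$$z=1+\tau\lambda,\qquad F=E/\tau,\qquad\mathcal B=\lambda-L_\epsilon-F,\qquad R=(\lambda-\mathcal L)^{-1}.$$

By (4) and (5),

$$(\lambda-L_n)Jg=\mathcal Bg\ \text{ on the sample},\qquad\|Fg\|_\epsilon\lesssim\epsilon^{-1}N^{-1/2}[g].\tag{22}$$

We use the following standard estimates for a smooth elliptic diffusion operator on a closed manifold. For $i\ge0$ and $0<t\le2$,

$$\|Rf\|_{C^i}\le C\|f\|_{C^i},\qquad\|e^{t\mathcal L}f\|_{C^i}\le Ct^{-i/2}\|f\|,\qquad\|e^{t\mathcal L}f-f\|\le C\sqrt t\,\|\nabla f\|.\tag{23}$$

We invert $\mathcal B$ with correctors and a two-scale expansion, as in homogenization theory (compare [9]).

**Step 1: correctors.** Let $\|\phi\|_{C^b}\le C$ and $1\le s\le2\min(1/\epsilon,\kappa^2N)$. Set $\chi=\sum_{j<s}T^jE\phi$, so that

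$$-L_\epsilon\chi=F\phi-T^sF\phi.\tag{24}$$

By (3), $[T^jE\phi]\le Cj^{-1/2}\|T^{\lfloor j/2\rfloor}E\phi\|$ for $j\ge1$. Also $\sum_{1\le j\le2/\epsilon}j^{-1/2-d/4}\lesssim\kappa$. Hence (5) and (6) give

$$[\chi]\lesssim\sqrt\epsilon\,\big(\kappa N^{-1/2}+\sqrt s/N\big)\lesssim\kappa\sqrt{\epsilon/N},\tag{25}$$

and

$$\|\chi\|\lesssim\sqrt\epsilon\Big(\frac{1+s^{1-d/4}}{\sqrt N}+\frac sN\Big),\qquad\|T^sF\phi\|_\epsilon\lesssim\frac1{\sqrt\epsilon}\Big(\frac{s^{-d/4}}{\sqrt N}+\frac1N\Big).$$

We use two values of $s$, both admissible because $\zeta\le1$. For $s_0=\lceil\epsilon^{-1/2}\rceil$ we have $s_0^{-d/4}\le C\sqrt{\kappa/s_0}$, and therefore

$$\|\chi\|_\epsilon\lesssim\sqrt{\epsilon\zeta},\qquad\|T^{s_0}F\phi\|_\epsilon\lesssim\sqrt\zeta.\tag{26}$$

For $s_1=\lceil\min(1/\epsilon,\kappa^2N)\rceil$ we have $N^{-1/2}s_1^{-d/4}\le n^{-1/2}+N^{-1}$; when $d=1$, the minimum is $1/\epsilon$. Moreover, $\sqrt{\epsilon/N}\le\delta$ and $\kappa N^{-1/2}\le N^{-1/2}+\delta$. Therefore

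$$\|\chi\|_\epsilon+\|T^{s_1}F\phi\|_\epsilon\lesssim\delta.\tag{27}$$

**Step 2: a right inverse.** Let $\|f\|_\epsilon\le1$. We construct an approximate solution $Sf=u_0+u_1+u_2$ of $\mathcal Bu=f$, linear in $f$.

Put $u_0=\tau\sum_{j<s_0}T^jf$ and $f_1=T^{s_0}f$. Then $-L_\epsilon u_0=f-f_1$. By (3),

$$\|u_0\|\le C\epsilon^{1/2},\qquad[u_0]\le C\epsilon^{3/4},\qquad[f_1]\le C\epsilon^{1/4}.$$

In particular, $\|Fu_0\|_\epsilon\lesssim\sqrt\zeta$.

Next put $r=\epsilon^{3/8}$, $f_2=e^{r^2\mathcal L}f_1$ and $u_1=Rf_2$. By (23), $\|f_2-f_1\|_\epsilon\le C\epsilon^{1/8}$. The identity

$$u_1=\int_0^1e^{-\lambda t}e^{(t+r^2)\mathcal L}f_1\,dt+e^{-\lambda}e^{\mathcal L}Rf_2$$

and (23) give $\|u_1\|_{C^{2+i}}\lesssim r^{-i}$ for $i\ge0$. By (2), $\|(L_\epsilon-\mathcal L)u_1\|_\epsilon\lesssim\epsilon r^{-2}=\epsilon^{1/4}$. Thus, in the norm $\|\cdot\|_\epsilon$,

$$\mathcal B(u_0+u_1)=f-Fu_1+\tilde O(\epsilon^{1/8}+\sqrt\zeta).\tag{28}$$

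It remains to cancel $Fu_1$, which may be large. Let $\pi_1,\dots,\pi_D$ be the ambient coordinate functions, and let $\chi_a$ be the corrector of $\pi_a$ with $s=s_0$. Put

$$w_a=\nabla u_1\cdot\nabla\pi_a,\qquad u_2=\sum_aw_a\chi_a.$$

We have $\|w_a\|\lesssim1$ and $[w_a]\lesssim\sqrt\epsilon$. By (25) and (26), $\|u_2\|_\epsilon\lesssim\sqrt{\epsilon\zeta}$ and $[u_2]\lesssim\kappa\sqrt{\epsilon/N}$. Hence $\|Fu_2\|_\epsilon\lesssim\zeta$.

For fixed $x$, the function $u_1-\sum_aw_a(x)\pi_a$ has zero gradient at $x$. Its seminorm on $B(x,2\ell\rho)$ is therefore $\tilde O(\epsilon)$. Also, $(w_a-w_a(x))E\pi_a$ and its scaled derivatives at $x$ are $\tilde O(\epsilon N^{-1/2})$. The local bound of Lemma 4 now gives

$$\Big\|Fu_1-\sum_aw_aF\pi_a\Big\|_\epsilon\lesssim N^{-1/2}\le\sqrt\zeta.$$

Differentiating $\int t^\mu(x,y)(w_a(y)-w_a(x))\chi_a(y)\,d\mu(y)$ in $x$ gives

$$\|L_\epsilon(w_a\chi_a)-w_aL_\epsilon\chi_a\|_\epsilon\lesssim\epsilon^{-1}[w_a]\,\|\chi_a\|\lesssim\sqrt\zeta.$$

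With (24) and (26), these bounds show that $\mathcal Bu_2=Fu_1+\tilde O(\sqrt\zeta)$.

Adding this to (28), we find that $\mathcal BS-I$ has norm $\tilde O(\epsilon^{1/8}+\sqrt\zeta)\le1/2$ on $(C^{d+2},\|\cdot\|_\epsilon)$, for $A$ large. So $G=S(\mathcal BS)^{-1}$ satisfies

$$\mathcal BG=I,\qquad\|Gf\|+\epsilon^{-1/2}[Gf]\lesssim\|f\|_\epsilon.\tag{29}$$

**Step 3: the resolvent.** For any vector $v$, (22) and $(z-Q)J=z-PJ$ give

$$(\lambda-L_n)\,z^{-1}J(\tau v+GPJv)=v.$$

So $\lambda-L_n$ is surjective, and hence has an inverse $R_n$. By Lemma 2, (5) and (29),

$$\|R_nv\|+\epsilon^{-1/2}\operatorname{osc}(R_nv)\lesssim\|v\|.\tag{30}$$

Now let $\|f\|_{C^b}\le1$ and $\phi=Rf$, and let $\chi$ be the corrector of $\phi$ with $s=s_1$. By (24),

$$\mathcal B(\phi+\chi)=f+\psi,\qquad\psi=(\mathcal L-L_\epsilon)\phi+\lambda\chi-T^{s_1}F\phi-F\chi.$$

By (2), (22), (25) and (27), $\|\psi\|_\epsilon\lesssim\delta$. Thus $g=\phi+\chi-G\psi$ solves $\mathcal Bg=f$, and

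$$\|g-\phi\|\lesssim\delta,\qquad\epsilon^{-1/2}[g-\phi]\lesssim\delta+N^{-1/2}.$$

We have $R_nf=Jg=g+\tilde O(\sqrt\epsilon)$ on the sample. On all of $\mathcal M$, we have $PR_nf=(T+E)g=zg-\tau f$. This proves (7) and part 1.

**Step 4: the spectrum.** Let $\Pi$ and $\Pi_n$ be the Riesz projections of $\mathcal L$ and $L_n$ for the disc, and let $V_n$ be the range of $\Pi_n$. Integrating along the boundary shows that the pair $(\Pi_nf,\Pi f)$ satisfies (7). Integrating also against $\lambda$, we obtain for $\phi\in V$

$$\|P\Pi_n\phi-\phi\|+\|PL_n\Pi_n\phi-\mathcal L\phi\|\lesssim\delta\|\phi\|.\tag{31}$$

Since $(n\epsilon)^{-1}\le\zeta$, we have $\delta\le3(\log n)^{-A/2}$. So $\Pi_n$ is injective on $V$.

Suppose $\dim V_n>\dim V$. Then some $v\in V_n$ with $\|v\|=1$ has $\Pi Pv=0$. Since $v=\Pi_nv$, (30) gives $\operatorname{osc}v\lesssim\sqrt\epsilon$. Hence $\|Pv-v\|\lesssim\sqrt\epsilon$ on the sample, and $\|\nabla Pv\|\lesssim1$.

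Let $f=e^{t^2\mathcal L}Pv$, where $0<t\le1$. Then $\Pi f=0$, and (7), (23) and (30) give

$$1\le\|\Pi_n(v-f)\|+\|\Pi_nf-\Pi f\|\lesssim\sqrt\epsilon+t+\sqrt\delta\,t^{-b}.$$

For $t=\delta^{1/(2b+2)}$ and $A$ large, this is impossible. So $\Pi_n:V\to V_n$ is an isomorphism, which proves part 3 and the count in part 2.

Define $M_n$ on $V$ by $\Pi_nM_n=L_n\Pi_n$. Applying (31) to $\phi$ and to $M_n\phi$ gives $\|M_n-\mathcal L|_V\|\lesssim\delta$. Since $(\mathcal L-\lambda_0)^{j_0}=0$ on $V$, we get $\|(M_n-\lambda_0)^{j_0}\|\lesssim\delta$. This gives the eigenvalue bound.

**Step 5: part (II).** On the event of Lemma 2, the nodes independently draw only loops with probabilities $P_{ii}^m\ge(c/N)^m$. Along a subsequence on which $nN^{-m}$ is bounded below, at least two nodes do so with probability bounded below. Their indicator vectors are independent left null vectors of $L_n$.

On the other hand, if $\mathcal Lu$ is constant, the maximum principle shows that this constant is zero and that $u$ is constant. So $0$ is an algebraically simple eigenvalue of $\mathcal L$.

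**Step 6: removing the truncation.** Truncation changes $k_\epsilon$ and its first derivatives by $O(n^{-K})$ for every $K$. On the event of Lemma 2 all denominators are bounded below, so the same holds for $P(x,j)$ and its gradient.

For finite $m$, the two graphs can therefore be coupled to coincide with probability $1-O(1/n)$, and their extension operators differ negligibly. For $m=\infty$, the generator changes by $O(n^{-K})$ in norm. By the resolvent identity this preserves (7) and (30), so Step 4 applies unchanged. □
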